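# A DIRECT PROOF OF THE EXTENDED EXTREMAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extended extremal principle characterizes weak stationarity of a finite system of closed sets in an Asplund space in terms of Fréchet normals. A short proof is given, starting from the definition of an Asplund space. It uses no subdifferential sum rule, smooth renorming, smooth variational principle or separable reduction, and it yields equality of the primal and dual constants. Short proofs are also given of the failure of the principle in non-Asplund Banach spaces and of the metric description of the primal constant.

*Mathematics Subject Classification.* 49J52, 49J53, 46B20, 90C48.

*Key words and phrases.* normal cone, extremality, stationarity, regularity, Asplund space.

## 1. Introduction

The *Extremal principle* of Kruger and Mordukhovich [16] takes the place of the separation theorem for sets that need not be convex. Mordukhovich and Shao [19] showed that it holds, with Fréchet normals, in exactly those Banach spaces that are Asplund. Its dual conclusion in fact characterizes a property weaker than extremality, called *weak stationarity*. This is Kruger's *Extended extremal principle* [13, 14].

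The quantitative form is [14, Theorem 4]. It compares a primal constant $\hat\theta$ and a dual constant $\eta$ of a finite system of closed sets. One has $\hat\theta\le\eta$ in any normed space, and $\eta\le\hat\theta/(1-\hat\theta)$ if the space is Asplund and $\hat\theta<1$. The two constants were later found to coincide in Asplund spaces; see [17] and, for two sets, [15, Theorem 1]. We give a simpler proof of the theorem in this sharp form.

The existing proofs, including those of the recent generalizations [4, 5, 6], combine Ekeland's principle [8] with Fabian's *fuzzy sum rule* [9]. The difficulty lies in the sum rule, which itself characterizes Asplund spaces. To establish it, one shows that separable subspaces have separable duals, renorms them smoothly, applies the Borwein–Preiss principle [2], and returns to the whole space by separable reduction [9, 12]. The closest simplification known to us, due to Cúth and Fabian [7], streamlines the last step by means of a structure theorem for Asplund spaces.

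None of these steps is needed. They are replaced here by three elementary observations.

1. A Lipschitz function has an approximate affine minorant on *some* ball. This follows by differentiating one sublinear function.
2. Applied to an infimal convolution, this gives a functional that approximately supports a given set on some ball.
3. Repeating the second step on shrinking balls turns an approximate support into an exact Fréchet normal.

The first observation is not new. It is a weak form of a lemma of Fabian and Preiss [11] (see also [10]), and its proof uses the idea of a nearly maximal difference quotient, familiar from that work and from [1, 18]. The use of Ekeland's principle in Section 5 follows [13, 16]. Our contribution is to show that a minorant at a single, uncontrolled scale suffices for the whole theorem. If the sum rule is taken for granted, the customary derivation is about as long as our proof of Theorem 1. The saving is that the sum rule and the theory behind it give way to Section 4.

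Section 2 contains the definitions. Section 3, which is independent of the later ones, gives a brief proof of the metric characterization [14, Theorem 1]. The three observations are proved in Section 4. The main theorem and the characterization of Asplund spaces [14, Theorem 5] follow in Section 5. Apart from Baire's theorem and basic properties of convex functions, the only result quoted without proof is Ekeland's principle.

All spaces are real, and $B_\rho(x)$ is the closed ball, with $B_\rho=B_\rho(0)$. Products carry the maximum norm, so their duals carry the sum norm. We put $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable at the points of a dense set.

## 2. Extremality and Stationarity

Let $\Omega_1,\dots,\Omega_n$ ($n>1$) be closed subsets of a normed space $X\neq\{0\}$ with a common point $x^\circ$. Write
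$$\Omega=\Omega_1\times\dots\times\Omega_n,\qquad Jx=(x,\dots,x)\in X^n .$$
For $\omega\in\Omega$ and $\rho>0$ put
$$\theta_\rho(\omega)=\sup\{r\ge0:\ \text{for each } a\in B_r\subset X^n \text{ there is } x\in B_\rho \text{ with } \omega+a+Jx\in\Omega\}.$$
The condition on $a$ says that $\bigcap_i(\Omega_i-\omega_i-a_i)$ meets $B_\rho$. Define
$$\hat\theta=\liminf_{\omega\to Jx^\circ,\ \rho\to+0}\frac{\theta_\rho(\omega)}{\rho},\qquad
\theta(\omega)=\liminf_{\rho\to+0}\frac{\theta_\rho(\omega)}{\rho},\qquad
\tilde\theta=\liminf_{\omega\to Jx^\circ}\theta(\omega), \tag{1}$$
where $\omega$ runs over $\Omega$ and may equal $Jx^\circ$. Clearly $\hat\theta\le\tilde\theta$.

**Definition 1.** The system is *locally extremal* at $x^\circ$ if $\theta_\rho(Jx^\circ)=0$ for some $\rho>0$. It is *weakly stationary* at $x^\circ$ if $\hat\theta=0$, and *regular* there otherwise.

Since $\theta_\rho$ is nondecreasing in $\rho$, local extremality implies $\hat\theta=\tilde\theta=0$.

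**Remark 1.** In [14] the iterated limit $\tilde\theta$ (formula (3) there) is identified with the joint limit $\hat\theta$ (formula (5) there). We keep them apart and prove the main theorem for both. They agree in Banach spaces (Remark 3).

For a set $A$ in a normed space and $a\in A$, the *Fréchet normal cone* $N(a|A)$ consists of the continuous linear functionals $x^*$ such that $\langle x^*,u-a\rangle\le o(\|u-a\|)$ as $u\to a$ in $A$. The dual constant is
$$\eta=\lim_{\delta\to+0}\inf\Big\{\Big\|\sum_{i=1}^n x_i^*\Big\|:\ \omega\in\Omega\cap B_\delta(Jx^\circ),\ x_i^*\in N(\omega_i|\Omega_i),\ \sum_{i=1}^n\|x_i^*\|=1\Big\}. \tag{2}$$
The equality $\eta=0$ is known as the *generalized Euler equation*.

## 3. Metric Inequality

Let $\hat\vartheta$ be the infimum of the numbers $\beta>0$ for which the *strong metric inequality*
$$d\Big(x,\bigcap_{i=1}^n(\Omega_i-x_i)\Big)\le\beta\max_{1\le i\le n}d(x+x_i,\Omega_i) \tag{3}$$
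holds for all $x$ near $x^\circ$ and all $x_i$ near $0$.

**Proposition 1.** *In any normed space, $\hat\vartheta=1/\hat\theta$.*

*Proof.* Put $D(y)=\inf\{\|x\|:y+Jx\in\Omega\}$ for $y\in X^n$. With $y_i=x+x_i$ and $\alpha=1/\beta$, condition (3) says that $\alpha D(y)\le d(y,\Omega)$ for all $y$ near $Jx^\circ$. In computing $d(y,\Omega)$ one may discard the points $\omega$ with $\|\omega-Jx^\circ\|>2\|y-Jx^\circ\|$, since they are farther from $y$ than $Jx^\circ$ is. So (3) is equivalent to
$$\alpha D(y)\le\|y-\omega\|\quad\text{for all } y\in X^n \text{ and } \omega\in\Omega \text{ near } Jx^\circ. \tag{4}$$

If $0<\alpha<\hat\theta$, then $\theta_\rho(\omega)>\alpha\rho$ for $\omega$ near $Jx^\circ$ and small $\rho$. Taking $a=y-\omega$ and $\rho=\|a\|/\alpha$ gives (4), the case $y=\omega$ being trivial. Conversely, for $\omega$ near $Jx^\circ$ and small $\rho$, (4) gives $D(\omega+a)<\rho$ whenever $\|a\|<\alpha\rho$. Hence $\hat\theta\ge\alpha$. □

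## 4. Approximate and Exact Normals

In this section $Y\ne\{0\}$ is an Asplund space.

**Proposition 2** (Affine minorant). *Let $v$ be a Lipschitz function on an open ball $U\subset Y$, and let $\gamma>0$. There exist a ball $B_s(y)\subset U$ with $s>0$ and a functional $y^*\in Y^*$ such that*
$$v(y+h)\ge v(y)+\langle y^*,h\rangle-\gamma s\qquad(h\in B_s).$$

*Proof.* Let $L$ be a Lipschitz constant of $v$, and put
$$p(h)=\sup\Big\{\frac{v(y+th)-v(y)}{t}:\ t>0,\ y\in U,\ y+th\in U\Big\}.$$
Then $p$ is positively homogeneous, $|p(h)|\le L\|h\|$, and
$$v(z)-v(y)\le p(z-y)\qquad(y,z\in U). \tag{5}$$

Given $h\in Y$, $\mu<p(h)$ and $R\ge0$, there are $y$ and $t>0$ such that
$$B_{Rt}(y)\subset U,\qquad y+th\in U,\qquad v(y+th)-v(y)>\mu t. \tag{6}$$
Indeed, take a segment in $U$ on which the quotient defining $p(h)$ exceeds $\mu$, and cut it into $m$ equal pieces. The quotient exceeds $\mu$ on one of the pieces. The original segment has positive distance from $Y\setminus U$, so this piece satisfies (6) when $m$ is large.

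Use (6) with $h=h_1+h_2$ and $R=\|h_1\|$. Then $y+th_1\in U$, and two applications of (5) give $\mu<p(h_1)+p(h_2)$. Thus $p$ is sublinear, and therefore convex and continuous.

Since $Y$ is Asplund, $p$ has a Fréchet derivative $y^*$ at some point $e$. Choose $\tau>0$ such that
$$p(e-k)\le p(e)-\langle y^*,k\rangle+\gamma\tau/2\qquad(k\in B_\tau).$$
Use (6) with $h=e$, $\mu=p(e)-\gamma\tau/2$ and $R=\tau$, and put $s=t\tau$. For $h\in B_s$, (5) gives
$$\begin{aligned}
v(y+h)&\ge v(y+te)-t\,p(e-h/t)\\
&\ge\big(v(y)+tp(e)-\gamma s/2\big)-\big(tp(e)-\langle y^*,h\rangle+\gamma s/2\big),
\end{aligned}$$
which is the assertion. □

The next statement does the work of the sum rule. It produces a near-minimizer $b$ of a function $g$ on a set $A$, and a functional $y^*$. On one and the same scale $s$, this functional approximately supports $A$ at $b$, and its negative approximately supports $g$ at a nearby point $c$.

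**Proposition 3** (Approximate normal). *Let $g:Y\to\mathbb R$ be Lipschitz and bounded below on a nonempty set $A\subset Y$, and let $\gamma,\delta>0$. There exist $b\in A$, $c\in B_\delta(b)$, $s\in(0,\delta]$ and $y^*\in Y^*$ such that*

(a) $g(b)\le\inf_A g+\delta$;

(b) $g(c)\le g(c+u-b)+\gamma s$ *for all* $u\in A$;

(c) $\langle y^*,u-b\rangle\le\gamma s$ *for all* $u\in A\cap B_s(b)$;

(d) $\langle y^*,h\rangle\le g(c-h)-g(c)+\gamma s$ *for all* $h\in B_s$.

*Proof.* Let $L$ be a Lipschitz constant of $g$. The function
$$v(y)=\inf_{u\in A}g(u-y)$$
is finite and Lipschitz. Apply Proposition 2, with $\gamma/2$ in place of $\gamma$, on the open ball of radius $\sigma=\delta/(1+2L+\gamma)$ about $0$. This gives $y$, $s$ and $y^*$ with $\|y\|\le\sigma$ and $s\le\sigma$.

Choose $b\in A$ with $g(b-y)\le v(y)+\gamma s/2$, and put $c=b-y$. Then (b) holds, and it implies (a) because $2L\|y\|+\gamma s\le\delta$. Moreover,
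$$\langle y^*,h\rangle\le v(y+h)-g(c)+\gamma s\qquad(h\in B_s).$$
Now (c) follows from $v(y+u-b)\le g(c)$ for $u\in A$, and (d) follows from $v(y+h)\le g(c-h)$. □

Condition (c) concerns a single scale, whereas a Fréchet normal must work on all small scales. The gap is closed by the following nonconvex analogue of the Brøndsted–Rockafellar theorem [3].

**Proposition 4** (Exact normal). *Let $A\subset Y$ be closed, $a_0\in A$, $x_0^*\in Y^*$, $r_0>0$ and $0<\varepsilon\le1/4$. Suppose that*
$$\langle x_0^*,u-a_0\rangle\le\varepsilon^2r_0\qquad(u\in A\cap B_{r_0}(a_0)).$$
*Then there exist $\bar a\in A\cap B_{r_0}(a_0)$ and $\bar x^*\in N(\bar a|A)$ with $\|\bar x^*-x_0^*\|\le4\varepsilon$.*

*Proof.* Put $\varepsilon_k=2^{-k}\varepsilon$. We construct $a_k\in A$, $r_k>0$ and $x_k^*\in Y^*$ such that
$$\langle x_k^*,u-a_k\rangle\le\varepsilon_k^2r_k\qquad\big(u\in A_k:=A\cap B_{r_k}(a_k)\big). \tag{7}$$
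For $k=0$ this is the hypothesis. Given (7), apply Proposition 3 to the set $A_k$ with
$$g(u)=\varepsilon_k\|u-a_k\|-\langle x_k^*,u-a_k\rangle,\qquad\gamma=\varepsilon_{k+1}^2,\qquad\delta=\varepsilon_k^2r_k/2,$$
and denote the resulting $b$, $s$, $y^*$ by $a_{k+1}$, $r_{k+1}$, $x_{k+1}^*$.

By (a), $g(a_{k+1})\le g(a_k)+\delta=\delta$. Together with (7) this gives $\|a_{k+1}-a_k\|\le\frac32\varepsilon_kr_k$. Since $r_{k+1}\le\delta$,
$$B_{r_{k+1}}(a_{k+1})\subset B_{2\varepsilon_kr_k}(a_k)\subset B_{r_k/2}(a_k). \tag{8}$$
Hence (c) is (7) for $k+1$. For all $h$ we have $g(c+h)-g(c)\le\varepsilon_k\|h\|-\langle x_k^*,h\rangle$. So (d) and (b) give, respectively,
$$\|x_{k+1}^*-x_k^*\|\le\varepsilon_k+\varepsilon_{k+1}^2\le2\varepsilon_k, \tag{9}$$
$$\langle x_k^*,u-a_{k+1}\rangle\le\varepsilon_k\|u-a_{k+1}\|+\varepsilon_{k+1}^2r_{k+1}\qquad(u\in A_k). \tag{10}$$

By (8) and (9), $a_k\to\bar a\in A$ and $x_k^*\to\bar x^*$, where
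$$\|\bar a-a_k\|\le2\varepsilon_kr_k,\qquad\|\bar x^*-x_k^*\|\le4\varepsilon_k.$$
Each $u\in A_0\setminus\{\bar a\}$ lies in $A_k\setminus A_{k+1}$ for exactly one $k$. This $k$ tends to infinity as $u\to\bar a$, because $\bar a$ is interior to every ball $B_{r_k}(a_k)$.

Put $d=\|u-a_{k+1}\|$. Then $d>r_{k+1}$, so $\|\bar a-a_{k+1}\|\le\varepsilon_kd$, and consequently $d\le2\|u-\bar a\|$. By (10),
$$\begin{aligned}
\langle\bar x^*,u-\bar a\rangle
&=\langle x_k^*,u-a_{k+1}\rangle+\langle\bar x^*-x_k^*,u-a_{k+1}\rangle+\langle\bar x^*,a_{k+1}-\bar a\rangle\\
&\le(2+4+\|\bar x^*\|)\,\varepsilon_kd=o(\|u-\bar a\|).
\end{aligned}$$
Thus $\bar x^*\in N(\bar a|A)$. □

## 5. Dual Criteria

Section 4 will be applied in $X^{n+1}$, so we need the classical fact [20] that finite products of Asplund spaces are Asplund. A proof is included for completeness.

For a continuous convex function $f$ on a Banach space $Y$ and a closed subspace $E\subset Y$, put
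$$\kappa_E(y)=\inf_{t>0}\ \sup_{h\in E,\ \|h\|\le1}\frac{f(y+th)+f(y-th)-2f(y)}{t}\ \ge0 .$$
The restriction of $f$ to $y+E$ is Fréchet differentiable at $y$ if and only if $\kappa_E(y)=0$ [21, Proposition 1.23]. The quotient is nondecreasing in $t$ and $f$ is locally Lipschitz, so $\kappa_E$ is upper semicontinuous.

**Proposition 5.** *If $E$ and $F$ are Asplund, so is $Y=E\times F$.*

*Proof.* Let $f$ be continuous and convex on $Y$. The function $\kappa_E$ vanishes on a dense subset of each translate of $E$, hence on a dense $G_\delta$ subset of $Y$. The same holds for $\kappa_F$. By Baire's theorem they vanish together on a dense set. Writing $h+k=\frac12(2h)+\frac12(2k)$ for $h\in E$, $k\in F$ and using convexity, we get $\kappa_Y\le\kappa_E+\kappa_F$. □

We use Ekeland's principle [8] in the following form. *If $\varphi\ge0$ is continuous on a complete metric space $(A,d)$ and $w_0\in A$, then there is $\bar w\in A$ such that $d(\bar w,w_0)\le\varphi(w_0)$ and $\varphi(w)+d(w,\bar w)\ge\varphi(\bar w)$ for all $w\in A$.*

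**Theorem 1.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of a normed space $X$ with a common point $x^\circ$.*

(i) *One has $\hat\theta\le\tilde\theta\le\eta$.*

(ii) *If $X$ is Asplund, then $\hat\theta=\tilde\theta=\eta$.*

*Proof.* (i) Let $\omega\in\Omega$, $x_i^*\in N(\omega_i|\Omega_i)$, $\sum_i\|x_i^*\|=1$ and $0<\beta<\theta(\omega)$. For small $\rho$ and every $a\in B_{\beta\rho}$ there is $x\in B_\rho$ with $\omega+a+Jx\in\Omega$. Hence $\sum_i\langle x_i^*,a_i+x\rangle\le o(\rho)$, uniformly in $a$. Taking the supremum over $a$ gives
$$\beta\rho\le\rho\Big\|\sum_ix_i^*\Big\|+o(\rho).$$
Thus $\theta(\omega)\le\|\sum_ix_i^*\|$, and (i) follows from (1) and (2).

(ii) It suffices to show that $\eta\le\alpha$ for every real $\alpha>\hat\theta$. Fix $\varepsilon\in(0,1/7)$. By (1) there are $\omega\in\Omega\cap B_\varepsilon(Jx^\circ)$, $\rho\in(0,\varepsilon^2)$ and $a\in X^n$ such that $\|a\|<\alpha\rho$ and $\omega+a+Jx\notin\Omega$ for all $x\in B_\rho$.

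*Step 1: a minimum.* Let $Y=X^n\times X$ and $A=\Omega\times B_\rho$. For $w=(u,x)\in Y$ put
$$z(w)=u-\omega-a-Jx,\qquad\varphi(w)=\|z(w)\|,\qquad\psi(w)=\varepsilon\|u\|+\alpha\|x\|.$$
Then $\varphi>0$ on $A$, and $\varphi(\omega,0)<\alpha\rho$. Apply Ekeland's principle at $(\omega,0)$, using the metric given by the norm $\psi$. We obtain $\bar w=(\bar u,\bar x)\in A$ with
$$\|\bar x\|<\rho,\qquad\|\bar u-\omega\|<\alpha\varepsilon,\qquad\varphi(w)+\psi(w-\bar w)\ge\varphi(\bar w)\quad(w\in A). \tag{11}$$

*Step 2: normals.* The space $Y$ is Asplund by Proposition 5. Apply Proposition 3 with $\gamma=\varepsilon^2$ and
$$g(w)=\varphi(w)+\psi(w-\bar w)+\varepsilon\|w-\bar w\|.$$
By (11) and (a), $\|b-\bar w\|\le\delta/\varepsilon$. So we may take $\delta$ small enough that every $w=(u,x)\in B_\delta(b)$ satisfies
$$\|x\|<\rho,\qquad\|u-\omega\|<\alpha\varepsilon,\qquad\varphi(w)>\delta.$$
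In particular $\varphi(c)>s$.

By (c) and Proposition 4, there are $(u',x')\in A\cap B_s(b)$ and $w^*\in N((u',x')|A)$ with $\|w^*-y^*\|\le4\varepsilon$. Since $\|x'\|<\rho$, varying one coordinate at a time shows that
$$w^*=(x_1^*,\dots,x_n^*,0),\qquad x_i^*\in N(u_i'|\Omega_i).$$
Also $\|u'-Jx^\circ\|\le(\alpha+1)\varepsilon$.

*Step 3: two test directions.* For $h=(k,x)\in B_s\subset Y$, condition (d) gives
$$\sum_i\langle x_i^*,k_i\rangle\le g(c-h)-g(c)+(\varepsilon^2+4\varepsilon)s\le\varphi(c-h)-\varphi(c)+\alpha\|x\|+7\varepsilon s. \tag{12}$$
If $h=(Jx,x)$ with $x\in B_s$, then $\varphi(c-h)=\varphi(c)$. If $h=(s\,z(c)/\varphi(c),0)$, then $\varphi(c-h)=\varphi(c)-s$. These two choices in (12) yield
$$\Big\|\sum_ix_i^*\Big\|\le\alpha+7\varepsilon,\qquad\sum_i\|x_i^*\|\ge1-7\varepsilon.$$
Dividing the normals by $\sum_i\|x_i^*\|$ and letting $\varepsilon\to+0$, we get $\eta\le\alpha$. □

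**Corollary 1.1** (Extended extremal principle). *A finite system of closed sets in an Asplund space is weakly stationary at a common point if and only if $\eta=0$. The "if" part holds in every normed space.*

**Remark 2.** Theorem 1 contains both inequalities of [14, Theorem 4], whichever of the two limits in (1) is taken as the primal constant. The restriction $\hat\theta<1$ is not needed.

**Remark 3.** Step 1 uses only completeness, and it shows that $\hat\theta=\tilde\theta$ in every Banach space. Let $0<\beta<\theta(\bar u)$. For small $t>0$ put $a'=-\beta t\,z(\bar w)/\varphi(\bar w)$, and choose $x\in B_t$ with $\bar u+a'+Jx\in\Omega$. The point $w=(\bar u+a'+Jx,\ \bar x+x)$ lies in $A$, and $\varphi(w)=\varphi(\bar w)-\beta t$. By (11), $\beta\le\varepsilon(\beta+1)+\alpha$. Hence $\theta(\bar u)\le(\alpha+\varepsilon)/(1-\varepsilon)$, and letting $\varepsilon\to+0$ gives $\tilde\theta\le\alpha$.

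It remains to see that the Asplund assumption is necessary. This is due to Mordukhovich and Shao [19], and the example below is a variant of the standard one.

**Theorem 2.** *For a Banach space $X$ the following conditions are equivalent.*

(i) *$X$ is Asplund.*

(ii) *Every finite system of closed sets in $X$ that is locally extremal at a common point satisfies $\eta=0$ there.*

(iii) *For every finite system of closed sets in $X$, weak stationarity at a common point is equivalent to $\eta=0$.*

*Proof.* Corollary 1.1 gives (i) ⇒ (iii). Local extremality implies weak stationarity, so (iii) ⇒ (ii).

Suppose that $X$ is not Asplund, and identify it, up to isomorphism, with $Z\times\mathbb R$ for a closed hyperplane $Z$. By Proposition 5, $Z$ is not Asplund. Let $f$ be a continuous convex function on $Z$ that is nowhere Fréchet differentiable in some nonempty open set $V$. Take $z^\circ\in V$ and put
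$$x^\circ=(z^\circ,f(z^\circ)),\qquad\Omega_1=\{(z,\mu):\mu\le f(z)\},\qquad\Omega_2=\{x^\circ\}.$$
This pair is locally extremal, since $x^\circ+(0,t)\notin\Omega_1$ for all $t>0$.

Let $(z^*,\tau)\in N((z,\mu)|\Omega_1)$ with $z\in V$. Then $\tau\ge0$, because $\Omega_1$ contains $(z,\mu-t)$ for $t>0$. It also contains the points $(z+h,\ \mu+f(z+h)-f(z))$. As $f$ is locally Lipschitz,
$$\langle z^*,h\rangle+\tau\big(f(z+h)-f(z)\big)\le o(\|h\|).$$
If $\tau>0$, adding these inequalities for $h$ and $-h$ gives $\kappa_Z(z)=0$, contrary to the choice of $V$. So $\tau=0$, and then $z^*=0$. Thus $\Omega_1$ has no nonzero Fréchet normals near $x^\circ$. Consequently $\eta=1$, and (ii) fails. □
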